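\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Fast Block Coordinate Descent using Two Fixed Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

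\begin{document}
\maketitle

\begin{abstract}
We show that block coordinate descent on a strongly convex quadratic does not
need a new random block at each step. It is enough to draw two random
partitions of the $d$ coordinates into blocks of size $b$, and to reuse them
throughout. The resulting rate improves the bound of Tu, Roelofs, Venkataraman
and Recht in three ways. The largest eigenvalue of the Hessian disappears, the
diagonal of the Hessian is replaced by that of a spectrally clipped Hessian,
and the factor $\log d$ becomes $\log d/\log(d/b)$, a constant when
$b \leq d^{1-\Omega(1)}$. We prove that this last factor is optimal for two
partitions at every block size. With one partition, no such rate holds. The
main step is to show that the sum of two random regularized block diagonal
inverses approximates a regularized inverse of the whole Hessian within a
constant factor.
\end{abstract}

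\section{Introduction}

Block coordinate descent solves a large positive definite system by repeatedly
solving small principal subsystems. Tu, Roelofs, Venkataraman and Recht
\cite{TRVR16} used it to train kernel machines on millions of examples, and
proved that it needs about as many iterations as gradient descent once the
blocks are moderately large. Their theorem assumes a fresh uniformly random
block at every step. Their implementation instead draws one random partition
and keeps it, which allows the blocks to be cached.

This difference matters. Later work showed that fresh blocks are much faster
than the theorem predicts: the rate does not depend on the largest eigenvalue
\cite{QRTF16}, and for incoherent matrices it depends only on the tail of the
spectrum \cite{DY24,DNRY25,RFYDU24}. A fixed partition has neither property,
and can be slower by an arbitrarily large factor \cite{TVW17}. On the other
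hand, every fresh block has to be assembled and factored anew. The best
compromise we know of stores logarithmically many passes' worth of independent
blocks, and is analyzed after a randomized Hadamard transform of the whole
matrix \cite{DNRY25}.

This paper shows that adding a second partition is enough. With $2d/b$ stored
blocks, no preprocessing, and no assumption on the Hessian beyond positive
definiteness, we obtain a rate that is free of the largest eigenvalue and
adapts to spectral decay. For $b \leq d^{1-\Omega(1)}$ it is at least as good,
up to a constant, as the optimal worst case rate for fresh blocks. For larger
$b$ there is a loss of $\log d/\log(d/b)$, and we show that this loss really
occurs. Because the stored family is so small, the rate can also be
accelerated with no assumption on the conditioning of the blocks.

Standard matrix concentration would cost a factor $\log d$ at every block
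size. To avoid it, we prove a spectral gap inequality for random bipartite
graphs whose edges carry arbitrary rank one matrix weights.

\section{Background}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\preceq$ for
the semidefinite order, $I$ for an identity matrix, and $[d] := \{1,\dots,d\}$.
Throughout, $f : \R^d \to \R$ is a quadratic with minimizer $w_*$, minimum
$f_*$, and Hessian $A$ satisfying $mI \preceq A \preceq LI$ with $m>0$. We put
$\Delta := \norm{\diag(A)}_\infty$ and let $a_1,\dots,a_d$ be the columns of
$A^{1/2}$, so that $A_{ij} = \ip{a_i}{a_j}$ and $\sum_i a_ia_i^\T = A$. For a
block size $b$ and a failure probability $\delta \in (0,1/2]$, we set
\[
  N := \frac{d}{b}, \qquad \ell := \log\frac{d}{\delta}, \qquad
  \chi := \frac{\ell}{\log N} = \frac{\log(d/\delta)}{\log(d/b)} \:.
\]
Whenever partitions are involved, $N$ is an integer and $N \geq 2$.

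\subsection{Block coordinate descent}

For $S \subseteq [d]$, let $H_S$ be the $d\times d$ matrix equal to
$A(S,S)^{-1}$ on $S \times S$ and to zero elsewhere. Minimizing $f$ exactly
over the coordinates in a block $S_\tau$ is the update
\begin{equation}
  w^{\tau+1} = w^\tau - H_{S_\tau}\nabla f(w^\tau) \:. \label{eq:update}
\end{equation}
The matrix $\Pi_S := A^{1/2}H_SA^{1/2}$ is the orthogonal projector onto
$\Span\{a_i : i \in S\}$. The error $y^\tau := A^{1/2}(w^\tau - w_*)$ satisfies
$y^{\tau+1} = (I-\Pi_{S_\tau})y^\tau$ and
$f(w^\tau)-f_* = \norm{y^\tau}^2/2$. Hence, if the blocks are independent
copies of a random set $S$,
\begin{equation}
  \E f(w^\tau) - f_* \leq (1-\mu)^\tau (f(w^0)-f_*), \qquad
  \mu := \lambda_{\min}(\E\, \Pi_S) \:. \label{eq:mu}
\end{equation}
Conversely, if $y^0$ is a bottom eigenvector of $\E\,\Pi_S$, then Jensen's
inequality gives the reverse bound with $(1-\mu)^{2\tau}$. So $\mu$ determines
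the worst case iteration count up to a factor of two \cite{GR15,TVW17}.

\subsection{Related work}

Rates that depend on the tail of the spectrum are known for determinantal
sampling \cite{MDK20}, for uniform sampling after a randomized Hadamard
transform \cite{DY24,DNRY25}, and for ridge leverage score sampling
\cite{RFYDU24}. Lok and Rebrova \cite{LR25} obtain such rates by adding a fixed
set of Nystr\"om pivots to every fresh block.

For a single partition, Needell and Tropp \cite{NT14} use random pavings, whose
quality depends on the largest eigenvalue. The advantage of resampling over a
single partition is studied in \cite{TVW17,ML20}. The closest result to ours is
the block memoization theorem of Derezi\'nski, Needell, Rebrova and Yang
\cite[Section 4.2]{DNRY25}. For Hadamard preprocessed systems and regularized
block solves, they show that $O((d/k)\log d)$ independent blocks of size
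$\widetilde O(k)$ retain their rate for fresh blocks. Independent blocks need a
logarithmic overlap merely to cover every coordinate. In our scheme each
coordinate lies in exactly two blocks.

Several ideas in our proof come from elsewhere. With scalar weights, our graph
inequality is closely related to the concentration of regularized sparse graphs
\cite{FO05,LLV17}, and the matrix we study resembles the Bethe Hessian
\cite{SKZ14}. Resolvent potentials originate in \cite{BSS12}, were applied to
independent samples in \cite{SV13}, and were used with higher powers in
\cite{ALO15,LS15}. Improving a weak resolvent bound to a strong one by deleting
a vertex is standard in proofs of local laws \cite{EY17}. The use of ridge
leverage scores follows \cite{AM15,CMM17}.

\section{Algorithm}

Algorithm~\ref{alg:two} is the method we analyze. Its only parameter is the
block size. The factorizations take $O(db^2)$ operations in total and $O(db)$
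memory. After that, an iteration costs $O(b^2)$ plus the evaluation of $b$
partial derivatives. Note that blocks are chosen from the stored family with
replacement, whereas the implementation in \cite{TRVR16} shuffles them once per
epoch.

\begin{algorithm}[ht]
\caption{Block coordinate descent with two fixed partitions}
\label{alg:two}
\begin{algorithmic}
  \STATE {\bfseries Input:} quadratic $f$, starting point $w^0$, block size $b$.
  \STATE Draw two independent uniformly random permutations of $[d]$.
  \STATE Cut each into $N=d/b$ consecutive blocks of size $b$.
  \STATE Factor $A(S,S)$ for each of the $2N$ blocks $S$.
  \FOR{$\tau = 0,1,2,\dots$}
    \STATE Pick $S_\tau$ uniformly from the $2N$ blocks, independently of the past.
    \STATE $w^{\tau+1} \gets w^\tau - H_{S_\tau}\nabla f(w^\tau)$.
  \ENDFOR
\end{algorithmic}
\end{algorithm}

For $j=1,2$, let $D_j$ be the matrix obtained from $A$ by zeroing every entry
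whose row and column lie in different blocks of partition $j$. Given the
partitions,
\begin{equation}
  \E\,\Pi_S = \frac{1}{2N} A^{1/2}(D_1^{-1}+D_2^{-1})A^{1/2} \:.
  \label{eq:meanproj}
\end{equation}

\section{Optimization rates}
\label{sec:rates}

We state the results here and prove them in the appendices.

\paragraph{Known convergence rates.}
For fresh uniform blocks of size $b$, the main theorem of \cite{TRVR16} gives
the contraction factor $1 - m/(2L_0)$, where
\begin{equation}
  L_0 := e^2L + \frac{d}{b}\log(2d^2/b)\,\Delta \:. \label{eq:source}
\end{equation}
The bound of Qu, Richt\'arik, Tak\'a\v{c} and Fercoq \cite{QRTF16}, in the form
given in \cite[Equation (5)]{TVW17}, is sharper:
\begin{equation}
  \mu \geq \frac{b}{d}\cdot\frac{m}{\beta m + (1-\beta)\Delta}, \qquad
  \beta := \frac{b-1}{d-1} \:. \label{eq:qu}
\end{equation}
For $b \leq d/2$ the right hand side is of order $bm/(d\Delta)$.

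\subsection{Improved rate for quadratic functions}

Our rate depends on the diagonal of a clipped Hessian. For $\Gamma>0$, let
$A_\Gamma := A(I+A/\Gamma)^{-1}$. This replaces each eigenvalue $\lambda$ of
$A$ by a number within a factor of two of $\min\{\lambda,\Gamma\}$. The ratio
$\norm{\diag(A_\Gamma)}_\infty/\Gamma$ is the largest $\Gamma$-ridge leverage
score of $A$. It decreases continuously and strictly from $1$ to $0$. So, with
$c_0 := 2^{15}$, there is a unique pair $(\Gamma_b,\Delta_b)$ such that
\begin{equation}
  \Delta_b = \norm{\diag(A_{\Gamma_b})}_\infty, \qquad
  \Gamma_b = c_0 N\ell\,\Delta_b \:. \label{eq:clip}
\end{equation}
We always have $m/2 \leq \Delta_b \leq \Delta$. The upper bound holds because
$A_\Gamma \preceq A$. For the lower bound,
$m/(m+\Gamma_b) \leq \Delta_b/\Gamma_b \leq 1/2$ gives $\Gamma_b \geq m$, and
then $\Delta_b \geq m\Gamma_b/(m+\Gamma_b) \geq m/2$.

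\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ be any
quadratic with Hessian $A \succeq mI$, $m>0$. With probability at least
$1-\delta$ over the two partitions, the iterates of Algorithm~\ref{alg:two}
satisfy, for all $w^0$ and $\tau$,
\[
  \E f(w^\tau) - f_* \leq \left(1-\frac{m}{\Leff}\right)^\tau (f(w^0)-f_*),
  \qquad
  \Leff := C\,\frac{d}{b}\cdot\frac{\log(d/\delta)}{\log(d/b)}\cdot\Delta_b \:.
\]
The expectation is over the choices among the stored blocks.
\end{theorem}

Take $\delta = 1/d$ for the sake of comparison. Then $\Leff = O(L_0)$ for every
Hessian, although only $2d/b$ distinct blocks are ever used. If
$b \leq d^{1-\varepsilon}$ then $\chi \leq 2/\varepsilon$, and
$\Leff = O(d\Delta_b/(\varepsilon b))$ matches or beats the order of
\eqref{eq:qu} as well. We have not optimized $c_0$ or $C$, and the values that
come out of the proof are far too large to predict running times.

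The ratio $\Delta/\Delta_b$ can be arbitrarily large. Let $U \in \R^{d\times k}$
hold the top $k$ eigenvectors of $A$, suppose its squared row norms are at most
$\eta k/d$, and let $A_{>k} := (I-UU^\T)A$. Since
$A_\Gamma \preceq \Gamma UU^\T + A_{>k}$, Equation~\eqref{eq:clip} gives
\begin{equation}
  \Delta_b \leq 2\norm{\diag(A_{>k})}_\infty \quad\text{whenever}\quad
  b \geq 2c_0\,\eta k\ell \:. \label{eq:tail}
\end{equation}
Consider the example of \cite{TRVR16}, in which $A-\lambda I$ is block diagonal
with $\sqrt d$ all ones blocks of size $\sqrt d$, and $\lambda \leq 1$. Here
$k=\sqrt d$ and $\eta=1$. Let $b$ be a large constant times $\sqrt d\log d$.
Both \eqref{eq:source} and \eqref{eq:qu} give
$\widetilde O(\sqrt d/\lambda)$ iterations per digit of accuracy.
Theorem~\ref{thm:main} gives $O(\sqrt d/\log d)$, which is a constant number of
passes however small $\lambda$ is.

We deduce Theorem~\ref{thm:main} from a matrix inequality.

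\begin{theorem}
\label{thm:spectral}
There is an absolute constant $C'$ such that, with probability at least
$1-\delta$, every $\rho \geq C'\chi\Delta_b$ satisfies
\[
  \frac{1}{17}\Big(\frac{A}{N}+\rho I\Big)^{-1} \preceq
  (D_1+\rho I)^{-1} + (D_2+\rho I)^{-1} \preceq
  2\Big(\frac{A}{N}+\rho I\Big)^{-1} \:.
\]
In particular, the middle matrix preconditions $A+N\rho I$ to condition number
at most $34$.
\end{theorem}

The idea of the proof is as follows. The quantity $\rho\, g^\T(D_j+\rho I)^{-1}g$
is the cost of fitting the vector $g$ by a separate ridge regression on each
block of partition $j$. We must show that if the local fits are good on both
partitions, then one global fit is good. View the blocks as the vertices of a
bipartite graph, with one edge for each coordinate. Good local fits nearly
agree along each edge $i$, though only in the single direction $a_i$. We prove
a spectral gap inequality for this matrix weighted graph, which forces the
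local fits to be close to their average.

\paragraph{Fresh blocks.}
Each stored block is uniformly distributed. Averaging \eqref{eq:meanproj} over
the partitions therefore shows that Theorem~\ref{thm:main} implies the same
order of rate for the algorithm analyzed in \cite{TRVR16}. For that algorithm
the factor $\chi$ can be dropped. The argument is much easier, and combines the
usual Nystr\"om bound with the idea of \cite{LR25}. We record it as a benchmark.

\begin{proposition}
\label{prop:fresh}
For fresh uniform blocks of any size $b \in [d]$, we have
$\mu \geq bm/(24\,d\Delta_b)$.
\end{proposition}

\paragraph{Acceleration.}
For fresh blocks, the accelerated iteration bound of \cite[Section 3.3]{TVW17}
is $O(\frac db\sqrt{\kappa_b\Delta/m}\,\log\epsilon^{-1})$, where $\kappa_b$
measures the worst conditioning of a block and can be as large as $\Delta/m$.
With two partitions, $\kappa_b$ does not appear.

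\begin{corollary}
\label{cor:accel}
On the event of Theorem~\ref{thm:main}, run the accelerated method of
\cite[Algorithm 1]{TVW17} on the $2N$ stored blocks, with the parameters
prescribed there. It reaches
$\E\norm{A^{1/2}(w-w_*)} \leq \epsilon\norm{A^{1/2}(w^0-w_*)}$ within
$O(\frac db\sqrt{\chi\Delta_b/m}\,\log(2/\epsilon))$ iterations.
\end{corollary}

\subsection{Lower bounds}

One partition is not enough. As observed in \cite{TVW17}, for
$A = mI+(1-m)\ind\ind^\T$ with $m<1$, every single partition has
$\mu \leq m/L$. For the same matrix and $b \geq 2c_0\ell$,
Equation~\eqref{eq:tail} gives $\Delta_b \leq 2m$. So two partitions need only
$O(\chi d/b)$ iterations per digit, independently of $m$.

With two partitions, the factor $\chi$ cannot be improved.

\begin{theorem}
\label{thm:lower}
For every $b\geq 1$, $N \geq 2$ and $m \in (0,1/2]$, there is a Hessian of
dimension $d=Nb$, with unit diagonal and smallest eigenvalue $m$, such that
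with probability at least $1-\exp(-d^{1/4})$ Algorithm~\ref{alg:two} has
\[
  \mu \leq 128\, m\cdot\frac{b}{d}\cdot\frac{\log(d/b)}{\log d} \:.
\]
\end{theorem}

Since $\Delta_b \leq \Delta = 1$ for these matrices, Theorem~\ref{thm:main} is
sharp up to an absolute constant for every block size and every
$\delta \in [1/d,1/2]$.

\subsection{Rates for kernel optimization}

We apply Theorem~\ref{thm:main} to the three systems solved in \cite{TRVR16}.
There are $n$ examples, $p$ features, and a regularizer $\lambda \leq 1$. The
kernel matrix $K$ has entries of size $O(1)$, and the random feature matrix
$Z \in \R^{n\times p}$ has entries of size $O(p^{-1/2})$. The Nystr\"om system
uses $p$ columns $K_J$ of $K$ and a second regularizer $\gamma>0$.
Table~\ref{tab:rates} follows by bounding $\Delta_b$ by the largest diagonal
entry and taking $m$ to be the coefficient of $I$. For fresh blocks, the last
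column without $\chi$ already follows from \eqref{eq:qu}. What is new is that
these counts hold for blocks that are fixed in advance and can be cached.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Method & Hessian & Fresh blocks \cite{TRVR16} & Two partitions \\
\hline
Full & $K+n\lambda I$ & $\widetilde O(1/\lambda)$ &
  $O(\chi\frac nb(1+\frac{1}{n\lambda}))$ \\[2pt]
Nystr\"om & $K_J^\T K_J+n\lambda K_{JJ}+n\lambda\gamma I$ &
  $\widetilde O(p/(\lambda\gamma))$ &
  $O(\chi\frac pb(1+\frac{1}{\lambda\gamma}))$ \\[2pt]
Random features & $Z^\T Z+n\lambda I$ & $\widetilde O(1/\lambda)$ &
  $O(\chi\frac pb(1+\frac{1}{p\lambda}))$ \\[2pt]
\hline
\end{tabular}
\caption{Iterations per digit of accuracy. The bounds from \cite{TRVR16} use the
spectral and block size assumptions made there. The factor $\chi$ is computed
with $d=n$ in the first row and $d=p$ in the others.}
\label{tab:rates}
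\end{table}

\section{Conclusion}

Two random partitions recover the worst case rate of fresh blocks, and their
adaptation to spectral decay, up to the sharp factor $\log d/\log(d/b)$. We do
not know how this factor decreases with the number of partitions. It would also
be useful to have a proof with realistic constants, and to measure the benefit
of a second partition in a distributed kernel solver.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:spectral}}

We first prove the spectral gap inequality for a graph with independent edges.
We then transfer it to blocks of equal size, and finally apply it to local
ridge regressions.

\paragraph{Notation.}
Let $V_1,V_2$ be disjoint sets of $N$ vertices each, and $V := V_1\cup V_2$. An
element of $\R^V\otimes\R^d$ is a family $F=(F_z)_{z\in V}$ of vectors in
$\R^d$. We call it \emph{centered} if $\sum_{z} F_z = 0$. The projector onto
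the component at $z$ is $E_z := e_ze_z^\T\otimes I$. Since $2 \leq N \leq d$ and
$\delta \leq 1/2$,
\[
  2Nd \leq e^{2\ell}, \qquad e^{\ell} \geq 4, \qquad \chi \geq 1, \qquad
  e^{-4\ell} \leq \delta/128 \:.
\]
An edge $i$ has endpoints $\alpha(i)\in V_1$ and $\beta(i)\in V_2$, and carries
a vector $x_i\in\R^d$ with $\norm{x_i}\leq 1$. We put
\[
  u_i := e_{\alpha(i)}\otimes x_i, \qquad v_i := e_{\beta(i)}\otimes x_i, \qquad
  Z_i := \tfrac12(u_iu_i^\T+v_iv_i^\T) - u_iv_i^\T - v_iu_i^\T \:,
\]
so that
\begin{equation}
  -\tfrac12(u_iu_i^\T+v_iv_i^\T) \preceq Z_i \preceq
  \tfrac32(u_iu_i^\T+v_iv_i^\T) \:. \label{eq:Z}
\end{equation}

\paragraph{Matrix inequalities.}
We use the matrix Chernoff bounds in the following form
\cite[Section 5.1]{Tro15}.

\begin{theorem}
\label{thm:chernoff}
Let $X$ be a sum of independent random PSD matrices of dimension $k$, each of
norm at most $r$.
\begin{enumerate}
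\item[(i)] If $\norm{\E X}\leq\omega$ and $x\geq e\omega$, then
$\Pr\{\norm{X}\geq x\}\leq k\,(e\omega/x)^{x/r}$.
\item[(ii)] If $\E X=I$, then
$\Pr\{\lambda_{\min}(X)\leq 1/2\}\leq k\,e^{-1/(8r)}$.
\end{enumerate}
\end{theorem}

A deterministic PSD summand of any norm is allowed, since it can be cut into
small pieces. Part (ii) also holds when the random summands are drawn uniformly
without replacement from a finite family. Indeed, it follows from a bound on
$\E\Tr e^{-tX}$, and sampling without replacement can only decrease the
expectation of a convex function of the sum \cite{GN10}.

We also use the Golden--Thompson inequality $\Tr e^{X+Y}\leq\Tr(e^Xe^Y)$ for
symmetric $X,Y$, and the Lieb--Thirring inequality
$\Tr(X^{1/2}YX^{1/2})^q\leq\Tr(X^qY^q)$ for PSD $X,Y$ and integers $q\geq1$
\cite[Chapter IX]{Bha97}. Finally,
\begin{equation}
  -W\preceq Y\preceq W \quad\Longrightarrow\quad Y^2\preceq\norm{W}\,W \:,
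  \label{eq:square}
\end{equation}
because $Y=W^{1/2}XW^{1/2}$ for a symmetric $X$ with $\norm{X}\leq1$.

\subsection{Graphs with independent edges}

\begin{lemma}
\label{lem:graph}
Let $x_1,\dots,x_s\in\R^d$, $s\leq d$, have norm at most one, and suppose that
$\norm{\frac1N\sum_i x_ix_i^\T}\leq T$ for some $T\geq\ell$. Let all the
endpoints $\alpha(i),\beta(i)$ be independent and uniform. Put
\begin{equation}
  \theta := \min\big\{60\,\ell,\;\; 2000\,(\chi+TN^{-1/4})\big\} \:.
  \label{eq:theta}
\end{equation}
With probability at least $1-e^{-4\ell}$, every centered $F$ satisfies
$\sum_i F^\T Z_iF\geq-\theta\norm{F}^2$.
\end{lemma}

\begin{proof}
Let $J:=\frac1N(\ind_{V_1}\ind_{V_2}^\T+\ind_{V_2}\ind_{V_1}^\T)$, which has
norm one, and let $\Sigma_t:=\frac1N\sum_{i\leq t}x_ix_i^\T$. Define
\[
  Y_i := Z_i+\tfrac1N J\otimes x_ix_i^\T, \qquad
  W_i := \tfrac32(u_iu_i^\T+v_iv_i^\T)+\tfrac1N I\otimes x_ix_i^\T \:,
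\]
and
\[
  M_t := \theta I+\sum_{i\leq t}Y_i
       = \theta I+J\otimes\Sigma_t+\sum_{i\leq t}Z_i \:.
\]
If $F$ is centered, its sums over $V_1$ and $V_2$ are opposite, so
$F^\T(J\otimes\Sigma_s)F\leq0$. It therefore suffices to show that $M_s\succ0$.

We have $\E(u_iu_i^\T+v_iv_i^\T)=\frac1N I\otimes x_ix_i^\T$ and
$\E(u_iv_i^\T+v_iu_i^\T)=\frac1N J\otimes x_ix_i^\T$. With \eqref{eq:Z} and
$u_i\perp v_i$, this gives
\begin{equation}
  -W_i\preceq Y_i\preceq W_i, \qquad \E W_i=5\,\E Y_i, \qquad \norm{W_i}\leq2 \:.
  \label{eq:drift}
\end{equation}

Suppose first that $\theta=60\ell$. By \eqref{eq:square}, \eqref{eq:drift}, and
$e^{-x}\leq1-x+x^2$ for $|x|\leq1$,
\[
  \E e^{-Y_i/10}\preceq I-\tfrac1{10}\E Y_i+\tfrac2{100}\E W_i=I \:.
\]
Repeated use of Golden--Thompson gives $\E\Tr\exp(-\sum_iY_i/10)\leq2Nd$. So
$M_s\succ0$ fails with probability at most $2Nd\,e^{-\theta/10}\leq e^{-4\ell}$.

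From now on, $\theta=2000(\chi+TN^{-1/4})$. For each vertex $z$, we collect the
far ends of its edges:
\[
  R_{t,z}:=\sum_{i\leq t:\,\alpha(i)=z}v_iv_i^\T \quad (z\in V_1), \qquad
  R_{t,z}:=\sum_{i\leq t:\,\beta(i)=z}u_iu_i^\T \quad (z\in V_2) \:.
\]
For $\kappa\in\{1,2\}$, let $\cP_t(\kappa)$ be the statement that for all
$z\in V$,
\[
  \text{(a)}\;\; \kappa M_t\succeq\frac{\theta}{\sqrt N}I, \qquad
  \text{(b)}\;\; \kappa M_t\succeq\frac{\theta}{2}E_z, \qquad
  \text{(c)}\;\; \kappa M_t\succeq4R_{t,z} \:.
\]
Clearly $\cP_0(1)$ holds. Let $\sigma$ be the first $t\leq s$ for which
$\cP_t(1)$ fails, with $\sigma=\infty$ if there is none. We will show that
$\Pr\{\sigma<\infty\}\leq3e^{-6\ell}\leq e^{-4\ell}$.

\medskip\noindent\emph{Step 1: one edge is a small perturbation.}
Suppose $\cP_{t-1}(1)$ holds. Whatever the endpoints of edge $t$, part (b)
gives $u_tu_t^\T\preceq E_{\alpha(t)}\preceq\frac2\theta M_{t-1}$, and the same
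bound for $v_tv_t^\T$. Part (a) gives $\frac1N I\preceq\frac1\theta M_{t-1}$.
Hence
\begin{equation}
  W_t\preceq\frac7\theta M_{t-1} \:. \label{eq:small}
\end{equation}
As $\theta\geq2000$, we get $M_t\succeq0.9M_{t-1}$ and
$4R_{t,z}\preceq(1+8/\theta)M_{t-1}\preceq2M_t$. So $\cP_t(2)$ holds. In
particular, $\cP_\sigma(2)$ holds when $\sigma<\infty$.

\medskip\noindent\emph{Step 2: a potential controls (a).}
Let $q:=\lceil16\chi\rceil\leq17\chi$, so that $7/\theta\leq1/(10q)$. Condition
on the first $t-1$ edges, and suppose $\sigma\geq t$. Put $G:=M_{t-1}^{-1}$ and
$X:=G^{1/2}Y_tG^{1/2}$. By \eqref{eq:square}, \eqref{eq:drift} and
\eqref{eq:small},
\[
  \norm{X}\leq\frac1{10q}, \qquad X^2\preceq\frac1{10q}G^{1/2}W_tG^{1/2} \:.
\]
Taylor's theorem gives $(1+x)^{-q}\leq1-qx+2q^2x^2$ for $|x|\leq1/(10q)$. Since
$M_t^{-1}=G^{1/2}(I+X)^{-1}G^{1/2}$, Lieb--Thirring yields
\[
  \Tr M_t^{-q}\leq\Tr\big(G^q(I+X)^{-q}\big)
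  \leq\Tr G^q-q\Tr\big(G^{q+1}(Y_t-W_t/5)\big) \:.
\]
The last term has conditional mean zero by \eqref{eq:drift}. Thus
$\theta^q\Tr M_{\min\{t,\sigma\}}^{-q}$ is a nonnegative supermartingale
started at $2Nd$. If part (a) of $\cP_\sigma(1)$ fails, its final value exceeds
$N^{q/2}\geq e^{8\ell}$. By Markov's inequality, this has probability at most
$e^{-6\ell}$.

\medskip\noindent\emph{Step 3: deleting a vertex.}
Let $X_z$ be the sum of $x_ix_i^\T$ over all edges incident to $z$. Then
$\norm{\E X_z}\leq T$, so Theorem~\ref{thm:chernoff}(i) gives
\begin{equation}
  \Pr\{\norm{X_z}>8T\text{ for some }z\}\leq2Nd\,(e/8)^{8T}\leq e^{-6\ell} \:.
  \label{eq:degree}
\end{equation}
Fix $1 \leq t\leq s$ and a vertex $z$. By symmetry we may take $z\in V_1$. Let
$M'$ be the principal submatrix of $M_t$ on the vertices other than $z$. We
regard $R_{t,z}$ and $E_y$, $y\neq z$, as matrices on the same space, and put
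\[
  Q:=M'-\tfrac12R_{t,z} \:.
\]
An edge $i \leq t$ with $\alpha(i)=z$ enters $M'$ through the deterministic
matrix $\Sigma_t$ and through the term $\frac12v_iv_i^\T$, which we have just
removed. So $Q$ does not depend on $\beta(i)$ for such edges. Call the pair
$(t,z)$ \emph{bad} if
\begin{equation}
  \norm{X_z}\leq8T, \qquad Q\succeq\frac{\theta}{3\sqrt N}I, \qquad
  Q\succeq\frac\theta6E_y \;\text{ for all } y\neq z \:, \label{eq:cavity}
\end{equation}
and yet $R_{t,z}\not\preceq Q/8$.

Condition on all the $\alpha(i)$, and on $\beta(i)$ for the edges with
$\alpha(i)\neq z$. This determines $X_z$ and $Q$. Suppose \eqref{eq:cavity}
holds. Then $Q^{-1/2}R_{t,z}Q^{-1/2}$ is a sum of independent PSD matrices of
norm at most $6/\theta$. Its mean has norm at most
\[
  \frac{8T}{N}\cdot\frac{3\sqrt N}{\theta}\leq\frac{24}{2000}N^{-1/4}
  \leq\frac{N^{-1/4}}{8e} \:.
\]
By Theorem~\ref{thm:chernoff}(i) with $x=1/8$, the pair is bad with probability
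at most $2Nd\,N^{-\theta/192}\leq e^{-8\ell}$. There are at most $2Nd$ pairs, so
some pair is bad with probability at most $e^{-6\ell}$.

\medskip\noindent\emph{Step 4: recovering (b) and (c).}
Suppose that $\norm{X_z}\leq8T$ for all $z$, that no pair is bad, and that
$\cP_t(2)$ holds. We claim that (b) and (c) then hold with $\kappa=1$. Fix
$z$, and keep the notation of Step~3. Restricting (c) of $\cP_t(2)$ gives
$R_{t,z}\preceq M'/2$, so $Q\succeq\frac34M'$. Restricting (a) and (b) of
$\cP_t(2)$ now gives \eqref{eq:cavity}. Since $(t,z)$ is not bad,
\begin{equation}
  R_{t,z}\preceq Q/8\preceq M'/8 \:. \label{eq:R}
\end{equation}
Write an arbitrary $F$ as $e_z\otimes\phi+F'$, where $F'$ is supported away
from $z$. Then
\[
  F^\T M_tF=\theta\norm{\phi}^2+F'^\T M'F'
  +\sum_{i\leq t:\,\alpha(i)=z}
     \Big(\tfrac12\ip{x_i}{\phi}^2-2\ip{x_i}{\phi}\ip{v_i}{F'}\Big)
  +\frac2N\,\phi^\T\Sigma_t\sum_{y\in V_2}F_y \:.
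\]
By completing the square and using \eqref{eq:R}, the third term is at least
$-2F'^\T R_{t,z}F'\geq-\frac14F'^\T M'F'$. By (a) of $\cP_t(2)$, the fourth
term is in absolute value at most
\[
  \frac{2T}{\sqrt N}\norm{\phi}\norm{F'}
  \leq\frac\theta2\norm{\phi}^2+\frac{2T^2}{\theta N}\norm{F'}^2
  \leq\frac\theta2\norm{\phi}^2+\frac{4T^2}{\theta^2\sqrt N}F'^\T M'F'
  \leq\frac\theta2\norm{\phi}^2+\frac14F'^\T M'F' \:.
\]
Using \eqref{eq:R} once more,
\[
  F^\T M_tF\geq\frac\theta2\norm{\phi}^2+\frac12F'^\T M'F'
  \geq\frac\theta2F^\T E_zF+4F^\T R_{t,z}F \:,
\]
which proves the claim.

By Step~1, the claim applies at $t=\sigma$. So if $\sigma<\infty$, then part
(a) of $\cP_\sigma(1)$ fails, or the event in \eqref{eq:degree} occurs, or some
pair is bad. Each of these has probability at most $e^{-6\ell}$.
\end{proof}

\subsection{Blocks of equal size}

Call a map $[d]\to V_j$ \emph{balanced} if it takes each value exactly $b$
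times. The partitions in Algorithm~\ref{alg:two} are the level sets of
independent uniformly random balanced maps $\alpha:[d]\to V_1$ and
$\beta:[d]\to V_2$. We write $S_z$ for the block at vertex $z$, and define
\[
  \cD(F):=\sum_{i=1}^d\big(\ip{u_i}{F}^2+\ip{v_i}{F}^2\big), \qquad
  \cL(F):=\sum_{i=1}^d\ip{u_i-v_i}{F}^2 \:.
\]
Note that $\sum_iF^\T Z_iF=\cL(F)-\cD(F)/2$.

\begin{lemma}
\label{lem:balanced}
Let $x_1,\dots,x_d$, $T$ and $\theta$ be as in Lemma~\ref{lem:graph}, and let
$\alpha,\beta$ be independent uniformly random balanced maps. With probability
at least $1-32e^{-4\ell}$, every centered $F$ satisfies
\[
  \cD(F)\leq4\cL(F)+128\,\theta\norm{F}^2 \:.
\]
\end{lemma}

\begin{proof}
We generate $\alpha$ as follows. Mark each coordinate independently with
probability $1/2$, and give each marked $i$ an independent uniform provisional
label $\tilde\alpha(i)\in V_1$. A marked coordinate is \emph{kept} if at most
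$b$ marked coordinates have its provisional label, and \emph{displaced}
otherwise. Let $\alpha$ be uniform among the balanced maps that agree with
$\tilde\alpha$ on the kept coordinates. The construction is invariant under
permutations of $[d]$, so $\alpha$ is a uniform balanced map.

A coordinate is displaced with probability
$\pi':=\frac12\Pr\{\mathrm{Bin}(d-1,\frac1{2N})\geq b\}$, and kept with
probability $\pi:=\frac12-\pi'$. The binomial has mean at most $b/2$. Markov's
inequality and the scalar Chernoff bound give, respectively,
\[
  \pi\geq\tfrac14, \qquad b\pi'\leq\tfrac b2e^{-b/6}\leq3/e \:.
\]
The construction is also invariant under permutations of the labels. These
symmetries together act transitively on pairs (balanced map, coordinate), and
on pairs (balanced map, label). Therefore, even conditionally on $\alpha$, each
coordinate is marked, kept and displaced with probabilities $\frac12$, $\pi$
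and $\pi'$. Likewise, conditionally on $\alpha$, each label is the provisional
label of $b/2$ marked and $b\pi'$ displaced coordinates in expectation.

Generate $\beta$ in the same way, independently. The two constructions remain
independent given $(\alpha,\beta)$. Let $O$ be the set of coordinates marked in
both, and $O'\subseteq O$ the set of those kept in both. Let $\cG$ be the event
that the conclusion of Lemma~\ref{lem:graph} holds for the edges in $O$ with
their provisional labels. Conditioning on $O$ shows that
$\Pr(\cG^c)\leq e^{-4\ell}$.

Fix a centered $F$. On $\cG$, we remove the edges of $O\setminus O'$ using the
upper bound in \eqref{eq:Z}. Off $\cG$, we use the lower bound in \eqref{eq:Z}.
In both cases,
\[
  \sum_{i\in O'}F^\T Z_iF\geq-\theta\norm{F}^2
  -\frac32\sum_{i\in O\setminus O'}
     \big(\norm{F_{\tilde\alpha(i)}}^2+\norm{F_{\tilde\beta(i)}}^2\big)
  -\frac12\ind_{\cG^c}\,\cD(F) \:.
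\]
We take expectations given $(\alpha,\beta)$. A coordinate in $O\setminus O'$ is
displaced on one side and marked on the other. So each $\norm{F_z}^2$ appears
in the middle sum at most $\frac12b\pi'+\frac b2\pi'\leq3/e$ times in
expectation. Writing $\varepsilon:=\Pr(\cG^c\mid\alpha,\beta)$, we obtain
\[
  \pi^2\big(\cL(F)-\tfrac12\cD(F)\big)\geq
  -(\theta+2)\norm{F}^2-\frac\varepsilon2\cD(F) \:.
\]
This holds for every $(\alpha,\beta)$ and every centered $F$. By Markov's
inequality, $\varepsilon\leq1/32$ with probability at least $1-32e^{-4\ell}$.
On that event, $\pi^2\geq1/16$ and $\theta\geq2$ give
$\cL(F)-\frac12\cD(F)\geq-32\theta\norm{F}^2-\frac14\cD(F)$, as required.
\end{proof}

\subsection{From the graph to the Hessian}

We now choose the edge vectors. Put
\[
  B:=(I+A/\Gamma_b)^{-1}, \qquad x_i:=\Delta_b^{-1/2}B^{1/2}a_i, \qquad
  T:=c_0\ell \:.
\]
Since $a_i^\T Ba_i=(A_{\Gamma_b})_{ii}$ and $A_{\Gamma_b}=\Gamma_b(I-B)$,
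Equation~\eqref{eq:clip} gives
\begin{equation}
  \norm{x_i}\leq1, \qquad \frac1N\sum_{i=1}^dx_ix_i^\T=T(I-B)\preceq TI \:.
  \label{eq:normalized}
\end{equation}

\begin{lemma}
\label{lem:sample}
Let $i_1,\dots,i_k$, $k\geq b/2$, be drawn uniformly from $[d]$, with or
without replacement. With probability at least $1-de^{-T/16}$,
\[
  B+\frac{b}{kT}\sum_{j=1}^kx_{i_j}x_{i_j}^\T\succeq\frac12I \:.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:normalized}, the left hand side has mean $I$, and each random
summand has norm at most $2/T$. Apply Theorem~\ref{thm:chernoff}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Splitting a vector into its $N$ blocks and applying Cauchy--Schwarz gives
$A\preceq ND_j$. This proves the upper bound.

For the lower bound, let $\theta$ be given by \eqref{eq:theta}. Since
$N^{-1/4}\leq2/\log N$, we have $\theta\leq2000(1+2c_0)\chi$. We take
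$C':=64000(1+2c_0)$, so that $\rho\geq32\theta\Delta_b$.

With probability at least $1-32e^{-4\ell}-2Nd\,e^{-T/16}\geq1-\delta$, the
conclusion of Lemma~\ref{lem:balanced} holds, and that of
Lemma~\ref{lem:sample} holds with $k=b$ for all $2N$ blocks. We work on this
event. Summing Lemma~\ref{lem:sample} over the blocks gives
\[
  \norm{F}^2\leq2\sum_zF_z^\T BF_z+\frac2T\cD(F) \:.
\]
We insert this into Lemma~\ref{lem:balanced}. As
$256\theta/T\leq256\cdot60/c_0<1/2$, every centered $F$ satisfies
$\cD(F)\leq8\cL(F)+512\theta\sum_zF_z^\T BF_z$. Now substitute
$F_z=\Delta_b^{1/2}B^{-1/2}h_z$. We find that whenever $\sum_zh_z=0$,
\begin{equation}
  \sum_i\big(\ip{a_i}{h_{\alpha(i)}}^2+\ip{a_i}{h_{\beta(i)}}^2\big)
  \leq8\sum_i\ip{a_i}{h_{\alpha(i)}-h_{\beta(i)}}^2+16\rho\sum_z\norm{h_z}^2 \:.
  \label{eq:agreement}
\end{equation}

Fix $g\in\R^d$. For any $S\subseteq[d]$ and $t>0$, the optimal value of ridge
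regression is
\begin{equation}
  t\,g_S^\T(A(S,S)+tI)^{-1}g_S
  =\min_{\phi\in\R^d}\;\sum_{i\in S}(g_i-\ip{a_i}{\phi})^2+t\norm{\phi}^2 \:.
  \label{eq:ridge}
\end{equation}
Let $\phi_z$ be the minimizer for $S=S_z$ and $t=\rho$. Put
$\bar\phi:=\frac1{2N}\sum_z\phi_z$ and $h_z:=\phi_z-\bar\phi$. Define the
residuals $r_i:=g_i-\ip{a_i}{\phi_{\alpha(i)}}$ and
$r_i':=g_i-\ip{a_i}{\phi_{\beta(i)}}$. Summing \eqref{eq:ridge} over the blocks,
\begin{equation}
  \rho\,g^\T\big[(D_1+\rho I)^{-1}+(D_2+\rho I)^{-1}\big]g
  =\norm{r}^2+\norm{r'}^2+\rho\sum_z\norm{h_z}^2+2N\rho\norm{\bar\phi}^2 \:.
  \label{eq:local}
\end{equation}
For each $i$ we have
\[
  \ip{a_i}{h_{\alpha(i)}-h_{\beta(i)}}=r_i'-r_i, \qquad
  g_i-\ip{a_i}{\bar\phi}
  =\tfrac12\big(r_i+r_i'+\ip{a_i}{h_{\alpha(i)}}+\ip{a_i}{h_{\beta(i)}}\big) \:.
\]
The square of the last expression is at most the sum of the squares of the four
terms in parentheses. With \eqref{eq:agreement}, this gives
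\[
  \sum_i(g_i-\ip{a_i}{\bar\phi})^2
  \leq17\big(\norm{r}^2+\norm{r'}^2\big)+16\rho\sum_z\norm{h_z}^2 \:.
\]
Finally, use $\bar\phi$ as a competitor in \eqref{eq:ridge} with $S=[d]$ and
$t=N\rho$:
\[
  \rho\,g^\T(A/N+\rho I)^{-1}g
  \leq\sum_i(g_i-\ip{a_i}{\bar\phi})^2+N\rho\norm{\bar\phi}^2 \:.
\]
The right hand side is at most $17$ times \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=C'\chi\Delta_b$, and note that $N\rho\geq m$ since
$\Delta_b\geq m/2$. By \eqref{eq:meanproj}, $D_j^{-1}\succeq(D_j+\rho I)^{-1}$,
and Theorem~\ref{thm:spectral},
\[
  \E\,\Pi_S\succeq\frac1{34}A(A+N\rho I)^{-1}\succeq\frac{m}{68N\rho}I \:.
\]
The result follows from \eqref{eq:mu} with $C=68C'$.
\end{proof}

\section{Remaining proofs for Section~\ref{sec:rates}}

\begin{proof}[Proof of Proposition~\ref{prop:fresh}]
Equation~\eqref{eq:normalized} and Lemma~\ref{lem:sample} hold for any real
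$N=d/b \geq 1$. A uniform block of size $b$ can be generated by making $b$
independent uniform draws and then padding at random. Enlarging $S$ increases
$\Pi_S$, so it is enough to treat the independent draws.

Let $b\geq2$. With probability at least $1/2$, the first $k=\lceil b/2\rceil$
draws satisfy Lemma~\ref{lem:sample}. On that event,
$I+c\sum_{j\leq k}a_{i_j}a_{i_j}^\T\succeq B^{-1}/2$ for some $c>0$. Hence
every $S$ containing these draws satisfies
\[
  I-\Pi_S\preceq\Big(I+c\sum_{j\leq k}a_{i_j}a_{i_j}^\T\Big)^{-1}\preceq2B \:,
\]
and so $\norm{(I-\Pi_S)a_i}^2\leq2\Delta_b$ for all $i$. Fix $y$ and let
$r:=(I-\Pi_S)y$. Adding $i$ to $S$ lowers $\norm{r}^2$ by at least
$\ip{r}{a_i}^2/(2\Delta_b)$. For a uniform $i$, this has mean at least
$m\norm{r}^2/(2d\Delta_b)$. At least $b/3$ draws remain. With
$x:=bm/(6d\Delta_b)\leq1/3$, we conclude that
$\mu\geq\frac12(1-e^{-x})\geq x/4$.

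If $b=1$, then \eqref{eq:normalized} gives $\Tr(I-B)\leq1/T$, so
$B\succeq I/2$. Thus $\norm{a_i}^2\leq2\Delta_b$ for all $i$, and
$\mu\geq m/(2d\Delta_b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:accel}]
Put $G:=\E H_S$ and $\nu:=\lambda_{\max}(\E(G^{-1/2}H_SG^{-1/2})^2)$.
Theorem~3.5 of \cite{TVW17} states that, for independent identically
distributed blocks with $\mu>0$, the accelerated method with parameters
$(\mu,\nu)$ satisfies
\[
  \E\norm{A^{1/2}(w^\tau-w_*)}\leq
  \sqrt2\,\big(1-\sqrt{\mu/\nu}\big)^{\tau/2}\norm{A^{1/2}(w^0-w_*)} \:.
\]
Here $G$ is an average of $2N$ PSD matrices, so
$G^{-1/2}H_SG^{-1/2}\preceq2NI$ for each stored block. This random matrix has
mean $I$, hence $\nu\leq2N$. The proof of Theorem~\ref{thm:main} gives
$\mu\geq m/(CN\chi\Delta_b)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:meanproj}, if some $w\neq0$ satisfies $Aw=mw$ and
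$D_1w=D_2w=\kappa w$, then $\mu\leq m/(N\kappa)$. Put
$\chi_0:=\log d/\log N$. It suffices to find such a $w$ with
$\kappa\geq\chi_0/128$.

If $\chi_0<32$, take $A=(1+c)I-c\ind\ind^\T$ with $c=(1-m)/(d-1)$, and
$w=\ind$. For any partitions, $\kappa=1-(b-1)c\geq1/2$, which is enough.

If $\chi_0\geq32$, put $s:=\lfloor\chi_0/32\rfloor\geq\chi_0/64$ and
$k:=\lfloor b/(4s)\rfloor$. In this case $d\geq2^{32}$, $b\geq d^{31/32}$ and
$4s\leq\frac18\log_2d$, so $k\geq\sqrt d$. Choose $k$ disjoint clusters of $2s$
coordinates, and divide each into two halves. Let $A$ be block diagonal, equal
to $mI+(1-m)\ind\ind^\T$ on each cluster and to the identity on the remaining
coordinates. It has unit diagonal and smallest eigenvalue $m$.

Call a cluster \emph{split} if, in both partitions, its first half lies in the
first block and its second half lies in the second block. Reveal the blocks of
the clustered coordinates one at a time, cluster by cluster. There are at most
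$b/2$ such coordinates, so every block always has at least $b/2$ free places.
Each prescribed assignment therefore has conditional probability at least
$1/(2N)\geq N^{-2}$. Given the earlier clusters, a cluster is thus split with
probability at least $N^{-8s}\geq d^{-1/4}$. Hence some cluster is split with
probability at least $1-\exp(-d^{1/4})$.

Let $w$ equal $1$ on the first half of a split cluster, $-1$ on its second
half, and $0$ elsewhere. Then $Aw=mw$ and $D_1w=D_2w=\kappa w$, where
$\kappa=m+(1-m)s\geq s/2\geq\chi_0/128$.
\end{proof}

\end{document}
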